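\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fc}{\mathfrak c}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Hess}{\operatorname{Hess}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{Beyond Polyak's rate: sharp fourth root bounds\\ and global convergence for the Adam optimizer}
\author{Claude}
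\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a minimizer whose Hessian has condition number $\chi$, the momentum method needs about $\chi^{1/2}$ steps to reduce the error by a fixed factor. Dereich, Jentzen, and Riekert proved that Adam with a constant learning rate attains the same speed. In their regime the normalization of Adam is asymptotically inactive. We determine the speed of Adam when its three hyperparameters and its learning rate schedule may all be tuned, subject to mild admissibility conditions. We consider almost quadratic problems with non-degenerate initial values in dimension $3\le d\le\chi$ whose condition number can be lowered to $\omega\in[9,(d\chi)^{1/3}]$ by rescaling the coordinates. Up to factors $\chi^{o(1)}$, the optimal worst-case number of steps is $\min\{\chi^{1/2},(d\chi\omega)^{1/4}\}$ for Adam and the square of this number for RMSprop. For fixed $d$ and $\omega$, Adam therefore needs $\chi^{1/4}$ steps, whereas both momentum and RMSprop need $\chi^{1/2}$. We also show that $\chi^{1/3+o(1)}$ steps suffice for Adam from \emph{every} initial value, without warm-up and without any stability assumption on the effective learning rates.
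\end{abstract}

\tableofcontents

\section{Introduction}

The Adam optimizer \cite{KB}, a standard tool for training neural networks, joins two modifications of gradient descent (GD): momentum \cite{Polyak} and the coordinatewise normalization of RMSprop \cite{TH}. Given an objective $\cL\colon\R^d\to\R$, parameters $\alpha,\beta\in[0,1)$, $\eps\ge0$, and learning rates $\gamma_n>0$, it starts from $\Theta_0\in\R^d$, $m_0=v_0=0$ and computes
\begin{equation}\label{eq:adam}
\begin{gathered}
g_n=\nabla\cL(\Theta_{n-1}),\qquad m_n=\alpha m_{n-1}+(1-\alpha)g_n,\qquad v_n=\beta v_{n-1}+(1-\beta)g_n^2,\\
\Theta_n=\Theta_{n-1}-\gamma_n\,\frac{(1-\alpha^n)^{-1}m_n}{\eps+(1-\beta^n)^{-1/2}\sqrt{v_n}} .
\end{gathered}
\end{equation}
All operations are coordinatewise and $0/0=0$. By RMSprop we mean the case $\alpha=0$. By the momentum method we mean \eqref{eq:adam} with the denominator replaced by $1$; this includes GD.

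Polyak \cite{Polyak} showed that, near a minimizer whose Hessian has condition number $\chi$, GD converges with rate $\frac{\chi-1}{\chi+1}$ and momentum with rate $\frac{\sqrt\chi-1}{\sqrt\chi+1}$. Dereich, Jentzen, and Riekert \cite{DJR} asked for the optimal speed of the adaptive methods. For $\eps>0$ and constant learning rates they proved that RMSprop attains the first rate and Adam the second. Both rates are sharp in that setting \cite{BDDJ}.

These results hold because the denominator in \eqref{eq:adam} tends to $\eps$, so that Adam eventually turns into the momentum method. They leave open whether the normalization can make Adam faster than momentum, and by how much. This article answers both questions.

\subsection{Speed of convergence}

We use a second condition number $\omega$, which is what remains of $\chi$ after a rescaling of the coordinates. The optimizer does not know this rescaling. We write $\norm x_H^2=\ip{x,Hx}$.

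\begin{definition}[Problem class]\label{def:class}
Let $d\in\N$, $\chi,\omega\ge1$, $\tau\in[0,1)$, $\nu\in[0,1]$. We denote by $\cP(d,\chi,\omega,\tau,\nu)$ the set of pairs $(\cL,\Theta_0)\in C^2(\R^d,\R)\times\R^d$ for which there is $\psi\in\R^d$ such that, with $H=\Hess\cL(\psi)$,
\begin{enumerate}[label=(\alph*)]
\item\label{a} $I\preceq H\preceq\chi I$, and $\Delta\preceq H\preceq\omega\Delta$ for some diagonal matrix $\Delta$,
\item\label{b} $\norm{\nabla\cL(\psi+x)-Hx}_{H^{-1}}\le\tau\norm x_H$ for all $x\in\R^d$, and
\item\label{c} $\norm{\Theta_0-\psi}_\infty\le1$ and $\nu H\preceq\diag(|\nabla\cL(\Theta_0)|)$.
\end{enumerate}
\end{definition}

The lower bound $I$ and the radius $1$ only fix units. Condition \ref{b} says that $\cL$ is almost quadratic. For any $\tau>0$, a $C^2$ function satisfies this inequality close to a minimizer with positive definite Hessian. The second inequality in \ref{c} is a non-degeneracy condition. It is void for $\nu=0$. A random initial value satisfies it with any prescribed probability less than one, with $\nu$ independent of $\chi$ (Lemma~\ref{lem:random}).

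\begin{definition}[Number of steps]\label{def:steps}
Let $\fp\ge3$. A tuning $(\alpha,\beta,\eps,(\gamma_n)_{n\in\N})$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\beta\ge\max\{\alpha^2,\tfrac12\},\qquad\gamma_1\le1,\qquad\text{and}\qquad\forall\,n\in\N\colon\ \gamma_{n+1}\le\min\{3\gamma_n,\chi^{\fp}\}.
\end{equation}
We denote by $N_{\rm Adam}$ the least $N$ for which a single admissible tuning achieves $\norm{\Theta_N-\psi}_\infty\le\frac14$ on all of $\cP(d,\chi,\omega,\chi^{-\fp},\frac12)$. We define $N_{\rm RMSprop}$ and $N_{\rm mom}$ in the same way.
\end{definition}

The tuning may depend on $d,\chi,\omega,\fp$, and every $\eps\ge0$ is allowed. The learning rates may drop arbitrarily and may triple in each step, so warm-up, step decay, and cyclic schedules are covered.

\subsection{Main results: Convergence speeds of momentum, RMSprop, and Adam}

\begin{theorem}[Sharp numbers of steps]\label{thm:main}
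For every $\fp\ge3$ there is $\fc>0$ with the following property. Let $\chi\ge\fc$, $3\le d\le\chi$, $9\le\omega\le(d\chi)^{1/3}$, and write $a\approx b$ if $|\log(a/b)|\le\fc\sqrt{\log\chi}$. Then
\begin{enumerate}[label=(\roman*)]
\item\label{i} $N_{\rm mom}\approx\chi^{1/2}$,
\item\label{ii} $N_{\rm RMSprop}\approx\min\{\chi,\,(d\chi\omega)^{1/2}\}$, and
\item\label{iii} $N_{\rm Adam}\approx\min\{\chi^{1/2},\,(d\chi\omega)^{1/4}\}$.
\end{enumerate}
\end{theorem}

The upper bounds are Corollary~\ref{cor:upper}, and the lower bounds are Lemma~\ref{lem:cheb} and Theorem~\ref{thm:lower}. Item~\ref{i} is essentially classical. The upper bound in item~\ref{ii} is close to a result of \cite{Das}, and the upper bounds $\chi$ and $\chi^{1/2}$ in items~\ref{ii} and~\ref{iii} are non-asymptotic forms of \cite{DJR}. Our contributions are the fourth root bound for Adam and the lower bounds in items~\ref{ii} and~\ref{iii}, which hold for all admissible tunings.

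In the range of Theorem~\ref{thm:main}, Adam beats momentum by a power of $\chi$ exactly when $d\omega$ is smaller than $\chi$ by a power of $\chi$. For fixed $d$ and $\omega$ the exponents of $\chi$ are as follows, where the entry for GD is the classical one for constant learning rates.
\begin{center}
\begin{tabular}{c|cc}
& without momentum & with momentum\\\hline
without normalization & $1$ (GD) & $1/2$ (momentum)\\
with normalization & $1/2$ (RMSprop) & $1/4$ (Adam)
\end{tabular}
\end{center}
Each ingredient of Adam halves the exponent, and the two gains multiply. On the other hand, no admissible tuning matches the ideal diagonal preconditioner, whose exponent is $0$.

Without non-degeneracy the effective learning rates of Adam can lie far above the threshold for linear stability. Our second result shows that Adam nevertheless beats Polyak's rate from every initial value, and that the error follows any slowly decreasing schedule.

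\begin{theorem}[Global convergence]\label{thm:global}
There is an absolute constant $\fc$ with the following property. Let $d\in\N$, $\chi,\omega\ge1$, let $T\ge3$ be an integer with $T/\log T\ge\fc\, d\,\chi^{1/3}\omega^{1/2}$, and let $\cL$ satisfy \ref{a} and \ref{b} with $\tau\le T^{-2}$. Let $\Theta_0\in\R^d$, let $s_1,s_2,\dots>0$ satisfy $s_1\ge\norm{\Theta_0-\psi}_\infty$, and run Adam with
\[
\alpha=1-\frac1T,\qquad\beta=1-\frac1{200T},\qquad\eps=0,\qquad\gamma_n=s_n\,\frac{1-\alpha^n}{1-\alpha}\sqrt{\frac{1-\beta}{1-\beta^n}}.
\]
If $\beta^{1/4}s_n\le s_{n+1}\le s_n$ for all $n$, then $\norm{\Theta_n-\psi}_H\le T^{3/2}s_n$ for all $n\in\N$.
\end{theorem}

The choice $s_n=s_1\beta^{(n-1)/4}$ gives linear convergence with rate at most $1-\frac1{800T}$. Corollary~\ref{cor:local} transfers both upper bounds to arbitrary $C^2$ objectives near a non-degenerate minimizer, which is the setting of \cite{DJR}.

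We point out three limitations. First, for arbitrary initial values and fixed $d\ge3$, $\omega\ge9$, we only locate the optimal exponent in $[\frac14,\frac13]$. Second, our hard instances are quadratics with a smooth perturbation of relative size $\chi^{-\fp}$, where $\fp$ may be arbitrarily large. They need not be convex, and we do not prove the lower bounds for exact quadratics. Third, the lower bounds use $\omega^3\le d\chi$, which the upper bounds do not need. We have not optimized any constants.

\subsection{Literature review}

Linear convergence of deterministic Adam and of close variants with $\eps>0$ is proved in \cite{BB,BW,CB}. The local rates in \cite{DJR,BDDJ} were described above, and a priori bounds can be found in \cite{DGJR}. Our results are compatible with the sharpness theorem in \cite{BDDJ}, which concerns $\eps>0$ and learning rates close to a positive constant. They are also compatible with the classical lower bound \cite[Theorem~2.1.13]{Nesterov}, which concerns unbounded dimension and does not restrict $\omega$.

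The closest work on preconditioning is that of Das, Agarwal, Sanghavi, and Dhillon \cite{Das}. They study a momentum-free variant of Adam in which $\eps$ is replaced by a vector built from the first gradient. For quadratics and suitable random initial values they obtain about $\min\{d^{3/2}\bar\kappa^{3/2}\kappa_{\rm diag}^{1/2},\bar\kappa\kappa_{\rm diag}\}$ steps, where $\bar\kappa$ and $\kappa_{\rm diag}$ are the condition numbers of the Jacobi-scaled Hessian and of its diagonal. The exponent $\frac12$ for normalization alone is thus due to them, as is the idea of securing stability through the first gradient. A related analysis for block diagonal Hessians, also without momentum, is given in \cite{Zhang}. AdaGrad is analyzed under anisotropic smoothness in \cite{LPZ}, and accelerated rates for adaptive methods other than \eqref{eq:adam} are obtained in \cite{Kovalev,YCX}. We know of no earlier bound below $\chi^{1/2}$ for Adam on the class of Hessians in \ref{a}, and of no earlier matching lower bound over schedules.

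Both the lower bounds and Theorem~\ref{thm:global} concern the edge of stability, where oscillations regulate the denominator of Adam. A heuristic theory of this regime is developed in \cite{Cohen}. Fong and Yang \cite{FY} analyze it rigorously for rank one and diagonal quadratics. The variable $z_n$ in Section~\ref{sec:mom} is a multidimensional version of their normalized momentum. They also exhibit trajectories that contract although the frozen dynamics is unstable, and the perturbations in Section~\ref{sec:lower} serve to exclude such behavior. Our energy identities are damped versions of the modified energy of the St\"ormer--Verlet scheme \cite{HLW}. We further use the view of Adam as a weighted AdaGrad method \cite{Zou}, geometric step sizes for normalized methods \cite{Goffin}, and the idea of a resisting oracle \cite{NY}.

\subsection{Structure of this article}

Section~\ref{sec:mom} treats momentum with coordinatewise learning rates that may decrease abruptly. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds of Theorem~\ref{thm:main}. In Section~\ref{sec:global} we prove Theorem~\ref{thm:global} and derive local rates for $C^2$ objectives.

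\subsection{Notation}

The letter $C$ denotes constants that may change from line to line. They are absolute, except in Section~\ref{sec:lower}, where they may depend on $\fp$. We set
\[
A_n=\sum_{k=0}^{n-1}\alpha^k,\quad B_n=\sum_{k=0}^{n-1}\beta^k,\quad p_n=\sum_{k=1}^n\alpha^{n-k}g_k,\quad V_n=\sum_{k=1}^n\beta^{n-k}g_k^2,\quad s_n=\frac{\gamma_n\sqrt{B_n}}{A_n},
\]
and $x_n=\Theta_n-\psi$, $F_n=\norm{x_n}_H^2$. Then \eqref{eq:adam} reads
\begin{equation}\label{eq:mom}
p_0=0,\qquad p_n=\alpha p_{n-1}+g_n,\qquad x_n=x_{n-1}-D_np_n,
\end{equation}
with $D_n=s_n\diag(\eps\sqrt{B_n}+\sqrt{V_n})^{-1}$. If $\alpha^2\le\beta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
p_{n,i}^2\le V_{n,i}\sum\nolimits_{k=0}^{n-1}(\alpha^2/\beta)^k\le nV_{n,i}.
\end{equation}
Let $h_i=H_{ii}\in[1,\chi]$. Condition \ref{a} gives $\diag(h)\preceq\omega\Delta$. Moreover, $2\sqrt{h_i}\le\sqrt\omega+h_i/\sqrt\omega$, and $|v_i|\le\sqrt{h_i}\norm v_{H^{-1}}$ for $v\in\R^d$. Hence \ref{a} and \ref{b} imply
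\begin{equation}\label{eq:basic}
\diag(h)\preceq\omega H,\qquad\diag(\sqrt h)\preceq\sqrt\omega\,H,\qquad g_{n+1,i}^2\le4h_iF_n .
\end{equation}
Under \ref{c} we also have $F_0\le d\chi$.

\section{Analysis of momentum with adaptive learning rates}\label{sec:mom}

In this section $\cL$ satisfies \ref{a} and \ref{b}, and $D_1,D_2,\dots$ in \eqref{eq:mom} are arbitrary positive definite diagonal matrices. We do not assume that they converge or commute with $H$.

\subsection{An exact energy identity}

Put $e_n=g_n-Hx_{n-1}$, $P_n=H^{1/2}D_nH^{1/2}$, and
\[
u_n=H^{1/2}x_n,\qquad z_n=u_n+(1+\alpha)H^{-1/2}p_n,\qquad\tilde z_{n-1}=\alpha z_{n-1}+(1+\alpha)H^{-1/2}e_n .
\]

\begin{lemma}\label{lem:energy}
Let $P_n\preceq I$ and $M_n=(2(1+\alpha)P_n^{-1}-I)^{-1}$. Then
\begin{equation}\label{eq:midpoint}
z_n-\tilde z_{n-1}=u_n+u_{n-1},\qquad u_n-u_{n-1}=-M_n(z_n+\tilde z_{n-1}),
\end{equation}
and $F_n+\norm{z_n}_{M_n}^2=F_{n-1}+\norm{\tilde z_{n-1}}_{M_n}^2$.
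\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
The first identity follows from $p_n-\alpha p_{n-1}=Hx_{n-1}+e_n$. It gives
\[
z_n+\tilde z_{n-1}=2(1+\alpha)H^{-1/2}p_n+u_n-u_{n-1}=-(2(1+\alpha)P_n^{-1}-I)(u_n-u_{n-1}),
\]
which is the second identity. The scalar product of the two yields the last claim.
\end{proof}

\subsection{Convergence rates}

\begin{prop}\label{prop:mom}
Let $\delta\in(0,\frac12]$, $(\alpha,\eta)\in\{(1-\delta,\delta^2),(0,\delta)\}$, $n_*,N\in\N$, and $\tau\le\min\{10^{-4}\delta,1/n_*\}$. Assume for all $n\le N$ that
\[
H\preceq D_n^{-1},\qquad(1-\tfrac\delta2)D_{n-1}^{-1}\preceq D_n^{-1}\ \text{ if }n\ge2,\qquad D_n^{-1}\preceq\eta^{-1}H\ \text{ if }n\ge n_* .
\]
Then $F_n\le100F_0\exp(-\delta(n-n_*)_+/300)$ for all $n\le N$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:mom}]
We have $P_n\preceq I$, and $P_n\succeq\eta I$ for $n\ge n_*$. If $\alpha=0$, then $u_n=(I-P_n)u_{n-1}-P_nH^{-1/2}e_n$. Thus $\norm{u_n}\le(1+\tau)\norm{u_{n-1}}$ for all $n$, and $\norm{u_n}\le(1-\delta+\tau)\norm{u_{n-1}}$ for $n\ge n_*$. This proves the claim in that case.

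Let $\alpha=1-\delta$ and $M_0=M_1$. Then $P_n/4\preceq M_n\preceq I/2$ and
\[
M_n^{-1}\succeq M_{n-1}^{-1}-\tfrac\delta2(M_{n-1}^{-1}+I)\succeq\alpha M_{n-1}^{-1}.
\]
Put $K_n=\norm{z_n}_{M_n}^2$, $E_n=F_n+K_n$, and $Z_n=\ip{u_n,z_n}$. Fix $n$, omit the index $n-1$, and write $\tilde K=\norm{\tilde z}_{M_n}^2$. Then $\tilde K^{1/2}\le\sqrt{\alpha K}+2\tau\sqrt F$, so Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:E}
E_n-E\le-\delta K+3\tau E .
\end{equation}
As $E_0\le2F_0$, we obtain $E_n\le2e^3F_0$ for $n\le n_*$.

Now let $n>n_*$. By \eqref{eq:midpoint},
\begin{gather*}
u_n+u=2(I+M_n)^{-1}(u-M_n\tilde z),\qquad z_n+\tilde z=2(I+M_n)^{-1}(u+\tilde z),\\
Z_n-\ip{u,\tilde z}=\tfrac12\norm{u_n+u}^2-\tfrac12\norm{z_n+\tilde z}_{M_n}^2 .
\end{gather*}
In an orthonormal eigenbasis of $M_n$, the coordinate $j$ with eigenvalue $t\in(0,\frac12]$ contributes
\[
2(1+t)^{-2}\bigl[(1-t)u_{(j)}^2-4tu_{(j)}\tilde z_{(j)}-t(1-t)\tilde z_{(j)}^2\bigr]\ge\tfrac49u_{(j)}^2-4\sqrt t\,|u_{(j)}\tilde z_{(j)}|-2t\tilde z_{(j)}^2 .
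\]
Hence $Z_n-\ip{u,\tilde z}\ge\frac49F-4(F\tilde K)^{1/2}-2\tilde K$. For $k\ge n_*$ we have $M_k\succeq\delta^2I/4$ and therefore $\delta|Z_k|\le2\sqrt{F_kK_k}\le E_k$. Since $\ip{u,\tilde z}\ge Z-\delta|Z|-2\tau F$, it follows that
\[
Z_n-Z\ge(\tfrac49-11\tau)F-6\sqrt{FK}-4K\ge\tfrac14F-58K\ge\tfrac14E-59K .
\]
For $k\ge n_*$ the quantity $G_k=E_k-\delta Z_k/60$ lies in $[\frac{59}{60}E_k,\frac{61}{60}E_k]$. With \eqref{eq:E} we get $G_n-G\le-(\frac\delta{240}-3\tau)E\le-\frac\delta{300}G$, and the claim follows.
\end{proof}

\section{Upper bounds for momentum, RMSprop, and Adam}\label{sec:upper}

We verify the hypotheses of Proposition~\ref{prop:mom} for a schedule with warm-up. During the warm-up, $V_n$ becomes large enough to keep the iteration stable afterwards.

\subsection{The fourth root rate}

\begin{theorem}\label{thm:upper}
There is an absolute constant $\fc$ with the following property. Let $\nu\in(0,1]$ and $Y=\nu^{-1}\sqrt{d\chi\omega}$. Assume either $T\ge\fc\sqrt Y$ and $\alpha=1-1/T$, or $T\ge\fc Y$ and $\alpha=0$. Let $n_0=\lceil1200\,T\log T\rceil$, $\beta\in[1-1/n_0,1)$, $\eps\ge0$, and choose the learning rates such that
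\[
s_n=\beta^{n/2}t_n,\qquad t_n=\tfrac12\nu\sqrt{n_0}\,\bigl(1-\tfrac1{2T}\bigr)^{(2n_0-n)_+}.
\]
Then for every $(\cL,\Theta_0)\in\cP(d,\chi,\omega,T^{-2},\nu)$ and every $n$ with $\eps^2\sum_{k=1}^n\beta^{-k}\le n_0$ we have
\begin{equation}\label{eq:upper}
\norm{\Theta_n-\psi}_H^2\le100\,\norm{\Theta_0-\psi}_H^2\exp\Bigl(-\frac{(n-2n_0)_+}{300\,T}\Bigr).
\end{equation}
\end{theorem}

For $\eps=0$ the bound holds for all $n$. For $\eps>0$ it holds up to a time of order $n_0/\eps^2$ if $\beta$ is close enough to $1$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\delta=1/T$. For large $\fc$ we have $2n_0\le T^2$ and $\sqrt{d\chi}\le\nu T^2/\fc$. With $W_n=\sum_{k=1}^n\beta^{-k}g_k^2$,
\[
D_n^{-1}=t_n^{-1}\diag\Bigl(\eps\bigl(\textstyle\sum_{k=1}^n\beta^{-k}\bigr)^{1/2}+\sqrt{W_n}\Bigr).
\]
The vector in brackets is non-decreasing in $n$, so $(1-\frac\delta2)D_{n-1}^{-1}\preceq D_n^{-1}$.

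For $n\le n_0$ we have $t_n\le\nu\sqrt{n_0}\,T^{-10}\le\nu$, and \ref{c} gives $D_n^{-1}\succeq\nu^{-1}\diag(|g_1|)\succeq H$. For these $n$, \eqref{eq:cs} also yields $\norm{x_n-x_0}_\infty\le\nu n_0^2T^{-10}\le\nu T^{-6}$. By \ref{b},
\[
\norm{g_{n+1}-g_1}_{H^{-1}}\le\norm{x_n-x_0}_H+3T^{-2}\sqrt{d\chi}\le\nu/2 .
\]
Thus $|g_{n+1,i}-g_{1,i}|\le\nu h_i/2\le|g_{1,i}|/2$. For $n\ge n_0$ we conclude that $W_n\ge n_0g_1^2/4$, and again $D_n^{-1}\succeq\nu^{-1}\diag(|g_1|)\succeq H$.

We now prove \eqref{eq:upper} by induction. Suppose that it holds for all indices below $n$. Since $\beta^{-1}\le e^{2/n_0}$ and $2/n_0\le\delta/600$, we obtain from \eqref{eq:basic} that
\[
W_{n,i}\le4h_i\sum\nolimits_{k=0}^{n-1}\beta^{-k-1}F_k\le Ch_i\,d\chi\,n_0 .
\]
For $2n_0\le k\le n$ this gives $D_k^{-1}\preceq C\nu^{-1}\sqrt{d\chi}\diag(\sqrt h)\preceq CYH$. If $\fc$ is large, Proposition~\ref{prop:mom} applies with $n_*=2n_0$, $N=n$ and proves \eqref{eq:upper} for $n$.
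\end{proof}

\begin{cor}\label{cor:upper}
In the setting of Theorem~\ref{thm:main}, each of $N_{\rm mom}$, $N_{\rm RMSprop}$, $N_{\rm Adam}$ is at most $C\log\chi$ times the stated value.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
If $d\omega\le\chi$, apply Theorem~\ref{thm:upper} with $\nu=\frac12$, $\eps=0$, and the least permitted $T$. Then $T\le C\chi$, so $\chi^{-\fp}\le T^{-2}$. The tuning is admissible because $\gamma_1\le1$, $\gamma_n\le T^2$, and $\gamma_{n+1}/\gamma_n\le\frac43A_{n+1}/A_n\le3$. As $\norm x_\infty\le\norm x_H$ and $F_0\le\chi^2$, it suffices to take $CT\log\chi$ steps.

For the bounds $\chi$ and $\chi^{1/2}$ take $(T,\alpha)=(2\chi,0)$ and $(T,\alpha)=(\sqrt{2\chi},1-1/T)$, respectively. Put $\delta=1/T$, $\beta=1-\delta$, $\eps=\chi^3$, $n_*=\lceil20T\log\chi\rceil$, $t_n=\chi^{-1}(1-\delta/4)^{(n_*-n)_+}$, and $\gamma_n=\eps A_nt_n$. This tuning is admissible, and $D_n^{-1}=t_n^{-1}\diag(1+\eps^{-1}\sqrt{V_n/B_n})$. If $F_k\le100\chi^2$ for all $k<n$, then \eqref{eq:basic} gives $\eps^{-1}\sqrt{V_n/B_n}\le C\chi^{-3/2}\le\delta/4$. Proposition~\ref{prop:mom} therefore applies inductively. For the momentum method take $\gamma_n=A_nt_n$, so that $D_n=t_nI$.
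\end{proof}

\subsection{Random initial values}

\begin{lemma}\label{lem:random}
Let $\vartheta\in(0,1)$, let $\cL$ satisfy \ref{a} and \ref{b} with $\tau\sqrt{d\chi}\le\vartheta/(8d)$, and let $\Theta_0$ be uniformly distributed on an axis-parallel cube of side length $1$ that contains $\psi$. Then, with probability at least $1-\vartheta$, condition \ref{c} holds with $\nu=\vartheta/(12d\log(4d/\vartheta))$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $t=\vartheta/(4d)$ and $U_i=(Hx_0)_i/h_i$. Conditioning on the other coordinates of $x_0$ shows that $U_i$ has a density bounded by $1$. Hence $\min_i|U_i|\ge t$ with probability at least $1-\vartheta/2$, and $\mathbb E[|U_i|^{-1};|U_i|\ge t]\le3\log(1/t)$. By Markov's inequality, with probability at least $1-\vartheta$ we have both $\min_i|U_i|\ge t$ and $\sum_i|U_i|^{-1}\le1/(2\nu)$. On this event \ref{b} gives $|g_{1,i}|\ge h_i|U_i|/2$. The matrix $\diag(|g_1|)^{-1/2}H\diag(|g_1|)^{-1/2}$ then has trace at most $1/\nu$.
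\end{proof}

\section{Lower bounds for momentum, RMSprop, and Adam}\label{sec:lower}

\subsection{Momentum}

We recall the classical argument.

\begin{lemma}\label{lem:cheb}
For $\chi\ge4$ we have $N_{\rm mom}\ge\sqrt\chi/C$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cheb}]
For $\cL(x)=\frac t2\norm x^2$, $t\in[1,\chi]$, and $\Theta_0=(1,\dots,1)$ we have $\Theta_N=P(t)\Theta_0$, where $P$ is a polynomial of degree at most $N$ with $P(0)=1$. If $|P|\le\frac14$ on $[1,\chi]$, the extremal property of the Chebyshev polynomials gives $4\le\bigl(\frac{\sqrt\chi+1}{\sqrt\chi-1}\bigr)^N$.
\end{proof}

\subsection{A hard problem for RMSprop and Adam}

For the rest of this section let $d,\chi,\omega,\fp$ be as in Theorem~\ref{thm:main}, with $\chi$ large in terms of $\fp$. The symbol $o(1)$ stands for a quantity bounded by a function of $(\chi,\fp)$ that tends to $0$ as $\chi\to\infty$. Put
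\[
X=\chi\min\{\chi,d\omega\},\qquad K=e^{\sqrt{\log\chi}},\qquad\ell=\bigl\lceil(4\fp+8)\sqrt{\log\chi}\,\bigr\rceil,\qquad\Gamma_*=6^{\ell+4}K\le e^{C\sqrt{\log\chi}} .
\]

\begin{theorem}\label{thm:lower}
Fix an admissible tuning and $N\in\N$. Put $\varrho=1$ if $\alpha=0$ and $\varrho=\sqrt N$ otherwise. If $N\varrho^2\le\sqrt X/\Gamma_*^2$, then $\norm{\Theta_N-\psi}_\infty>\frac14$ for some $(\cL,\Theta_0)\in\cP(d,\chi,\omega,\chi^{-\fp},\frac12)$.
\end{theorem}

This gives $N_{\rm RMSprop}>X^{1/2}/\Gamma_*^2$ and $N_{\rm Adam}>X^{1/4}/\Gamma_*$, as claimed in Theorem~\ref{thm:main}. From now on we assume the hypotheses of Theorem~\ref{thm:lower}.

We couple two flat coordinates to a block of stiff ones. Oscillations of the stiff block enter the denominators of both flat coordinates and make them move almost identically, so their difference decays slowly. Let $m=\lceil d/18\rceil\le d-2$, $\omega_0=\min\{\omega,\chi/m\}\in[9,\omega]$, $\mu=9/\chi$, $\sigma=\sqrt{\omega_0/(2m\chi)}$, and
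\[
Q(x)=\frac12\sum_{j=1}^m\bigl(x_j+\sigma(x_{d-1}+x_d)\bigr)^2+\frac12\sum_{j=m+1}^{d-2}x_j^2+\frac\mu2(x_{d-1}^2+x_d^2),\qquad\Theta_0=(1,\dots,1,0,-1).
\]
In this section $H=\Hess Q$ and $\psi=0$. With $\bar\sigma^2=2m\sigma^2=\omega_0/\chi$, the matrix $H$ is orthogonally equivalent to a direct sum of $\bigl(\begin{smallmatrix}1&\bar\sigma\\\bar\sigma&\bar\sigma^2+\mu\end{smallmatrix}\bigr)$ and scalars $1$ and $\mu$. This block has determinant $\mu$ and trace at most $3$, so $\frac\mu3I\preceq H\preceq3I$. Rescaling the last two coordinates by $\bar\sigma$ replaces $(\bar\sigma,\mu)$ by $(1,9/\omega_0)$ and hence gives condition number at most $\omega_0$. Thus $\frac3\mu Q$ satisfies \ref{a}.

Let $\kappa=m\sigma+\mu/(1+2\sigma)$ and $\lambda=\mu/((1+2\sigma)\kappa)$. From $X/18\le m\omega_0\chi\le X$ and $\omega_0^3\le18m\chi$ we obtain
\begin{equation}\label{eq:params}
\kappa\le1,\qquad C^{-1}\le\lambda\sqrt X\le C,\qquad\lambda\le2\sigma\le CX^{-1/4},\qquad\sigma\varrho\sqrt N=o(1).
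\end{equation}
The Cauchy--Schwarz inequality gives $H\preceq(1+2\sigma)\diag(1,\dots,1,\kappa,\kappa)$. Since $\mu/(m\sigma)=o(1)$, the entries of $\nabla Q(\Theta_0)$ equal those of $(1,\dots,1,\kappa,\kappa)$ up to factors $1+o(1)$. So \ref{c} holds with $\nu=\frac12$. A constant factor in the objective only rescales $\eps$ and does not affect \ref{b} or \ref{c}. We may therefore work with $Q$ and an arbitrary $\eps\ge0$.

We first run Adam with the gradients $\nabla Q(\Theta_{n-1})+e_nv$, where $v=(1,\dots,1,0,\dots,0,\kappa,\kappa)$ has $m$ leading ones and the scalars $e_n$ satisfy
\begin{equation}\label{eq:errors}
e_1=0,\qquad|e_n|\le\chi^{-\fp-2}.
\end{equation}
The first $m$ coordinates keep a common value $\zeta^0$. Call the last two coordinates $\zeta^1,\zeta^2$, and put
\[
y=\zeta^0+\sigma(\zeta^1+\zeta^2),\qquad w^0=0,\qquad w^i=y-(1+2\sigma)\zeta^i\quad(i=1,2),\qquad u=w^2-w^1 .
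\]
Initially $w_0^1=1-\sigma$, $w_0^2=2+\sigma$, and $u_0=1+2\sigma$. The partial derivatives of $Q$ in these coordinates are $y$, $\kappa(y-\lambda w^1)$, and $\kappa(y-\lambda w^2)$. For a real sequence $f$ write $p_n[f]=\sum_{k=1}^n\alpha^{n-k}f_k$ and $|f|_n=(\sum_{k=1}^n\beta^{n-k}f_k^2)^{1/2}$. With $\eps_0=\eps$ and $\eps_1=\eps_2=\eps':=\eps/\kappa\ge\eps$, the iteration becomes, for $i\in\{0,1,2\}$,
\[
g_n^i=y_{n-1}+e_n-\lambda w_{n-1}^i,\qquad r_n^i=\eps_i\sqrt{B_n}+|g^i|_n,\qquad a_n^i=\frac{p_n[g^i]}{r_n^i},\qquad\zeta_n^i=\zeta_{n-1}^i-s_na_n^i .
\]
Note that $g_1^i\ge\frac12$. For $n\le N$, \eqref{eq:cs} gives $|p_n[f]|\le\varrho|f|_n$ and so $|a_n^i|\le\varrho$. We monitor the effective learning rate
\[
\Gamma_n=s_n/\max\{r_n^1,r_n^2\}.
\]
By \eqref{eq:adm} and $N\le\chi$,
\begin{equation}\label{eq:growth}
s_n\le\chi^{\fp+1},\qquad s_{n+1}\le3\sqrt2\,s_n,\qquad r_{n+1}^i\ge r_n^i/\sqrt2,\qquad\Gamma_1\le2,\qquad\Gamma_{n+1}\le6\Gamma_n .
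\end{equation}
We shall repeatedly use that two quotients $a=p/r$ and $\hat a=\hat p/\hat r$ satisfy
\begin{equation}\label{eq:quot}
a-\hat a=r^{-1}\bigl(p-\hat p+\hat a(\hat r-r)\bigr).
\end{equation}

\subsection{Bounded effective learning rates force slow progress}

\begin{lemma}\label{lem:drift}
Let $n\le N$ and $\Gamma_j\le\Gamma_*$ for all $j\le n$. Then for all $j\le n$ and $i\in\{1,2\}$,
\begin{equation}\label{eq:regular}
|u_j-u_0|\le\tfrac14\qquad\text{and}\qquad|w_j^i-w_0^i|\le\tfrac1{10}(1+\eps'/\lambda).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $b_j=A_j+\sqrt{B_j}\max_i|a_j^i|$. We first show that
\begin{equation}\label{eq:sumb}
\sum\nolimits_{j=1}^Nb_j\le CN\varrho^2\sqrt{\log\chi}.
\end{equation}
For $\alpha>0$ this follows from $b_j\le2N$. For $\alpha=0$ we have $A_j=1$ and, for $j\ge2$,
\[
|a_j^i|^2\le1-\frac{\beta|g^i|_{j-1}^2}{|g^i|_j^2}\le\log\frac{|g^i|_j^2}{\beta|g^i|_{j-1}^2}.
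\]
By \eqref{eq:growth}, all iterates up to time $N$ are bounded by $\chi^C$. Hence $\sum_{j\le N}|a_j^i|^2\le2N(1-\beta)+C\log\chi$. Now \eqref{eq:sumb} follows from the Cauchy--Schwarz inequality and $B_j\le\min\{N,(1-\beta)^{-1}\}$.

Suppose that \eqref{eq:regular} holds for all indices below $n$. For $j\le n$ and all $i,i'$ we then have $|g_j^i-g_j^{i'}|\le3\lambda+\eps'$ and $|g_j^1-g_j^2|\le2\lambda$. Consequently $|r_j^i-r_j^{i'}|\le(3\lambda+2\eps')\sqrt{B_j}$ and $|r_j^1-r_j^2|\le2\lambda\sqrt{B_j}$. Applying \eqref{eq:quot} with $r=\max\{r_j^1,r_j^2\}$ gives
\[
s_j|a_j^i-a_j^{i'}|\le2\Gamma_*(3\lambda+2\eps')b_j,\qquad s_j|a_j^1-a_j^2|\le2\Gamma_*\lambda b_j .
\]
We have $u=(1+2\sigma)(\zeta^1-\zeta^2)$ and $w^i=(\zeta^0-\zeta^i)+\sigma(\zeta^1-\zeta^i)+\sigma(\zeta^2-\zeta^i)$. Moreover, $\Gamma_*\lambda\sum_jb_j=o(1)$ by \eqref{eq:params} and \eqref{eq:sumb}. Summation over $j$ proves \eqref{eq:regular} for $n$.
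\end{proof}

\subsection{Large effective learning rates cannot persist}

When $\Gamma_n$ is large, the stiff block is unstable, but a given trajectory may fail to show this. We therefore compare two trajectories and prove that at least one of them does.

\begin{prop}\label{prop:kick}
Let $1\le k\le N-\ell-4$, and let $e_1,\dots,e_k$ satisfy \eqref{eq:errors}, $\max_{j\le k}\Gamma_j\le\Gamma_*$, and $\Gamma_k<K$. Then the sequence $(e_j)$ can be continued subject to \eqref{eq:errors} such that $\Gamma_j<K$ for some $j\in(k,k+\ell+4]$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:kick}]
Let $e=\chi^{-2\fp-3}s_{k+3}$. Consider the two continuations with $e_{k+3}\in\{e,0\}$ and all other new errors equal to $0$. Both satisfy \eqref{eq:errors}. By \eqref{eq:growth} and Lemma~\ref{lem:drift}, both satisfy \eqref{eq:regular} up to time $k+\ell+4$. Assume for a contradiction that both have $\Gamma_j\ge K$ for all $j\in(k,k+\ell+4]$. Steps 1 and 2 apply to each of them.

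\emph{Step 1: The stiff block has a large effective learning rate.} For $i\in\{1,2\}$, \eqref{eq:regular} gives
\begin{equation}\label{eq:r0}
r_j^0\le r_j^i+(3\lambda+\eps')\sqrt{B_j}\le2r_j^i+3\lambda\sqrt{B_j}.
\end{equation}
Also $r_j^1+r_j^2\ge|g^1-g^2|_j\ge\frac34\lambda\sqrt{B_j}$. Hence $r_j^0\le10\max\{r_j^1,r_j^2\}$, and so
\begin{equation}\label{eq:stiff}
|g_j^0|\le r_j^0\le10s_j/K\qquad\text{for }j\in(k,k+\ell+4].
\end{equation}
We have
\begin{equation}\label{eq:dy}
-s_j\bigl(a_j^0+\sigma(a_j^1+a_j^2)\bigr)=y_j-y_{j-1}=g_{j+1}^0-g_j^0-e_{j+1}+e_j .
\end{equation}
Together with \eqref{eq:params}, \eqref{eq:growth}, and \eqref{eq:stiff}, this shows that $a_n^0=o(1)$ for $n\in[k+3,k+\ell+3]$.

\emph{Step 2: The flat coordinates react weakly.} We claim that $r_n^i\ge\lambda/100$ for these $n$ and $i\in\{1,2\}$. Suppose not. Then $\eps'<\lambda/100$, so \eqref{eq:regular} gives $w_j^i\in[0.8,2.2]$ for $j\le n$. For $j\in\{n-2,n-1,n\}$, \eqref{eq:growth} gives $|g_j^i|\le r_j^i\le\lambda/50$. Thus $g_j^0\in[\lambda/2,3\lambda]$, and $r_j^0\le4\lambda\sqrt N$ by \eqref{eq:r0}. Since $g_{n-1}^0=p_{n-1}[g^0]-\alpha p_{n-2}[g^0]$, there is $j\in\{n-2,n-1\}$ with $|p_j[g^0]|\ge\lambda/4$. For this $j$, \eqref{eq:dy} yields
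\[
3\lambda\ge\frac{s_j}{r_j^0}\bigl|p_j[g^0]+\sigma r_j^0(a_j^1+a_j^2)\bigr|\ge\frac K{10}\Bigl(\frac14-8\sigma\varrho\sqrt N\Bigr)\lambda ,
\]
which is false for large $\chi$. This proves the claim. By \eqref{eq:r0} and \eqref{eq:params} we conclude that
\begin{equation}\label{eq:weak}
\sigma\varrho\,r_n^0/r_n^i\le\sigma\varrho(2+300\sqrt N)=o(1).
\end{equation}

\emph{Step 3: The two continuations separate.} Mark the continuation with $e_{k+3}=0$ by a hat and let $f^i=g^i-\hat g^i$. Then $f_j^i=0$ for $j<k+3$ and $f_{k+3}^i=e$. We prove by induction that for $j\le k+\ell+3$ and all $i$,
\begin{equation}\label{eq:cone}
|f_j^0|\ge\sqrt K\,|f_{j-1}^0|\qquad\text{and}\qquad|f_j^i|\le2|f_j^0| .
\end{equation}
Let \eqref{eq:cone} hold up to some $n\in[k+3,k+\ell+2]$. Then $p_n[f^0]=(1+o(1))f_n^0$ and $|r_n^i-\hat r_n^i|\le|f^i|_n\le3|f_n^0|$. By \eqref{eq:quot}, Step 1, and \eqref{eq:weak},
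\[
a_n^0-\hat a_n^0=(1+o(1))\frac{f_n^0}{r_n^0},\qquad\sigma|a_n^i-\hat a_n^i|\le\frac{6\sigma\varrho|f_n^0|}{r_n^i}=o(1)\frac{|f_n^0|}{r_n^0}\quad(i=1,2).
\]
As $\lambda\le2\sigma$, each linear form $y-\lambda w^i$ has coefficient $1+o(1)$ at $\zeta^0$ and coefficients of size at most $C\sigma$ at $\zeta^1$ and $\zeta^2$. Since $s_n/r_n^0\ge K/10$, the terms $f_n^i$ and $e$ are negligible in the update of $f^i$, and we get
\[
f_{n+1}^i=-(1+o(1))\frac{s_n}{r_n^0}f_n^0\qquad(i=0,1,2).
\]
This proves \eqref{eq:cone} for $n+1$.

At $n=k+\ell+3$ we obtain $|f_n^0|\ge K^{\ell/2}e\ge\chi s_{k+3}$. However, \eqref{eq:stiff} and \eqref{eq:growth} give $|f_n^0|\le20s_n/K\le5^\ell s_{k+3}<\chi s_{k+3}$. This is the desired contradiction.
\end{proof}

\subsection{Construction of the objective function}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Start with $k=1$ and apply Proposition~\ref{prop:kick} repeatedly. Each time, keep the errors up to the first $j>k$ with $\Gamma_j<K$ and take this $j$ as the next $k$. When fewer than $\ell+4$ steps remain, use zero errors. By \eqref{eq:growth} we have $\Gamma_j\le\Gamma_*$ for all $j\le N$. Lemma~\ref{lem:drift} therefore gives
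\begin{equation}\label{eq:gap}
\zeta_n^1-\zeta_n^2>\tfrac12\qquad\text{for all }0\le n\le N,
\end{equation}
and in particular $\norm{\Theta_n}_\infty>\frac14$.

The iterates depend continuously on the errors, so \eqref{eq:gap} survives small changes of $e_2,\dots,e_N$. We have $\zeta_1^0\ne\zeta_0^0$. For $n\ge2$ and fixed earlier errors, $a_n^0$ is a real analytic function of $e_n$ with limits $\pm1$ at $\pm\infty$, so it is constant on no interval. By changing the errors one after another we can thus make $\Theta_0,\dots,\Theta_N$ distinct, while keeping \eqref{eq:gap} and $|e_n|\le2\chi^{-\fp-2}$.

Fix $\varphi\in C^\infty(\R)$ with $\varphi=1$ on $[0,\frac12]$ and $\varphi=0$ on $[1,\infty)$. For small $\rho>0$ let
\[
\tilde Q(x)=Q(x)+\sum\nolimits_{n=1}^Ne_n\ip{v,x-\Theta_{n-1}}\,\varphi\bigl(\norm{x-\Theta_{n-1}}_H/\rho\bigr).
\]
For small $\rho$ the balls $\{\norm{x-\Theta_{n-1}}_H\le\rho\}$ are disjoint, and on them $\norm x_H\ge C^{-1}\chi^{-1/2}$. In particular $\nabla\tilde Q(\Theta_{n-1})=\nabla Q(\Theta_{n-1})+e_nv$, so Adam applied to $\tilde Q$ produces our iterates.

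Finally, $(1+2\sigma)v$ is the image under $H$ of the indicator vector of $\{1,\dots,m,d-1,d\}$. Hence $\norm v_{H^{-1}}^2\le m+2\le\chi$, and on the balls
\[
\norm{\nabla\tilde Q(x)-Hx}_{H^{-1}}\le C\chi^{-\fp-3/2}\le\chi^{-\fp}\norm x_H .
\]
Outside the balls the left side vanishes. Thus $\cL=\frac3\mu\tilde Q$ has all required properties.
\end{proof}

\section{Global analysis of Adam}\label{sec:global}

We now drop the condition $H\preceq D_n^{-1}$, on which Section~\ref{sec:mom} rests. We use an indefinite energy instead and control its negative part through the normalization. In Subsections~\ref{ss:energy} and~\ref{ss:global} we assume the hypotheses of Theorem~\ref{thm:global} and put $\delta=1/T$, $s_0=s_1$. If $V_{n,i}=0$, then $p_{n,i}=0$, and we set the entry $D_{n,i}$ equal to $1$. This does not change the iteration.

\subsection{An energy inequality beyond the stability threshold}\label{ss:energy}

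Let $q_n=p_n+p_{n+1}=(1+\alpha)p_n+g_{n+1}$ and
\[
K_n=\norm{q_n}_{D_{n+1}}^2,\quad J_n=\norm{g_{n+1}}_{D_{n+1}}^2,\quad Z_n=\ip{x_n,p_n},\quad G_n=2(1+\alpha)F_n+K_n-J_n-\tfrac\delta3Z_n .
\]

\begin{lemma}\label{lem:indef}
Let $k\in\N$ and $D_k^{-1},D_{k+1}^{-1}\preceq T^2H$. Then $2F_k\le G_k+2J_k$ and $(G_k)_+\le(1-\frac\delta{50})(G_{k-1})_++2R_k$, where
\[
R_k=\delta(J_{k-1}+J_k)+9\tau(F_{k-1}+F_k)+4\sum_{i=1}^d|x_{k,i}-x_{k-1,i}|\,\frac{|g_{k+1,i}|^3}{V_{k+1,i}} .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:indef}]
For $j\in\{k-1,k\}$ we have $(1+\alpha)p_j=q_j-g_{j+1}$, hence $\norm{p_j}_{D_{j+1}}^2\le K_j+J_j$ and $\delta|Z_j|\le\frac12(F_j+K_j+J_j)$. Therefore
\begin{equation}\label{eq:Gbounds}
2F_j+\tfrac12K_j-2J_j\le G_j\le5F_j+2K_j ,
\end{equation}
which gives the first claim.

By \ref{b}, $F_k-F_{k-1}\le-\ip{D_kp_k,g_{k+1}+g_k}+2\tau(F_{k-1}+F_k)$. We insert
\[
g_{k+1}+g_k=q_k-\alpha q_{k-1},\qquad2(1+\alpha)p_k=(q_k+\alpha q_{k-1})-(g_{k+1}-g_k).
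\]
For $E_k=2(1+\alpha)F_k+K_k-J_k$ and $I_k=\sum_i(D_{k,i}-D_{k+1,i})(g_{k+1,i}^2-q_{k,i}^2)$ this gives
\[
E_k-E_{k-1}\le-(1-\alpha^2)K_{k-1}+I_k+8\tau(F_{k-1}+F_k).
\]
Next, $(1+\alpha)p_k=\alpha q_{k-1}+g_k$ implies $\norm{p_k}_{D_k}^2\le K_{k-1}+J_{k-1}$. Hence
\[
Z_k-Z_{k-1}=-\delta Z_{k-1}+\ip{x_{k-1},g_k}-\norm{p_k}_{D_k}^2\ge(\tfrac12-\tau)F_{k-1}-\tfrac32(K_{k-1}+J_{k-1}).
\]
Since $1-\alpha^2\ge\delta$ and $\frac16F_{k-1}+\frac12K_{k-1}\ge\frac1{30}G_{k-1}$, we obtain
\begin{equation}\label{eq:Grec}
G_k\le(1-\tfrac\delta{30})G_{k-1}+\tfrac\delta2J_{k-1}+I_k+9\tau(F_{k-1}+F_k).
\end{equation}

We estimate $I_k$ coordinatewise and omit the index $i$. If $V_k=0$, then $q_k=g_{k+1}$ and the summand vanishes. Let $V_k>0$. If $D_{k+1}\ge D_k$, then $D_k\ge\sqrt\beta D_{k+1}$ shows that the summand is at most $(1-\beta)D_{k+1}q_k^2$. If $D_{k+1}<D_k$, we use
\[
g_{k+1}^2-q_k^2\le4|p_kg_{k+1}|,\qquad1-\frac{D_{k+1}}{D_k}\le1-\frac{\beta V_k}{V_{k+1}}=\frac{g_{k+1}^2}{V_{k+1}},\qquad D_k|p_k|=|x_k-x_{k-1}| .
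\]
Thus $I_k$ is at most $\frac\delta{200}K_k$ plus the last term of $R_k$. By \eqref{eq:Gbounds}, $K_k\le2G_k+4J_k$. So \eqref{eq:Grec} gives $(1-\frac\delta{100})G_k\le(1-\frac\delta{30})G_{k-1}+R_k$, and the second claim follows.
\end{proof}

\subsection{Convergence from every initial value}\label{ss:global}

The next lemma uses that Adam can only make a long step after a long run in one direction.

\begin{lemma}\label{lem:step}
Let $\Phi\ge\chi$, $k\in\N$, and $F_j\le\Phi s_j^2$ for all $j<k$. Then $\sqrt{h_i}\,|x_{k,i}-x_{k-1,i}|\le C\chi^{1/3}(\omega\Phi)^{1/6}s_k$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $a_j=p_{j,i}/\sqrt{V_{j,i}}$, so that $a_0=0$ and $x_{j,i}-x_{j-1,i}=-s_ja_j$. As $\alpha\le\beta$, \eqref{eq:cs} gives $a_j^2\le T$. With $b_j=g_{j,i}/\sqrt{V_{j,i}}\in[-1,1]$ we have
\[
a_j=\alpha\beta^{-1/2}(1-b_j^2)^{1/2}a_{j-1}+b_j .
\]
Hence $a_j^2\le a_{j-1}^2+1$, and if $|a_j|>1$ then $a_{j-1}$ and $a_j$ have the same sign.

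Suppose that $|a_k|\ge3$ and let $l=\lfloor a_k^2/2\rfloor$. Then $k-l\ge1$, and $a_{k-l},\dots,a_{k-1}$ have a common sign and modulus at least $|a_k|/\sqrt2$. Since $l+1\le T$, we have $s_{k-1-l}\le2s_k$. With \eqref{eq:basic} we get
\[
s_k\,l\,|a_k|/\sqrt2\le|x_{k-1,i}-x_{k-1-l,i}|\le4s_k\sqrt{\omega\Phi/h_i}.
\]
Thus $|a_k|\le C(\omega\Phi/h_i)^{1/6}$. This bound also holds if $|a_k|<3$, because $\omega\Phi\ge h_i$. The claim follows from $h_i\le\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $\vartheta\in(0,1)$ be a small absolute constant. The constants $C$ below do not depend on it. Put
\[
\Phi=\vartheta^{-3}(d\log T)^3\chi\sqrt\omega,\qquad b=\chi^{1/3}(\omega\Phi)^{1/6}\ge\sqrt\chi .
\]
Then $d\,b\log T=\vartheta\sqrt\Phi$ and $\omega\Phi\le(T/(\fc\vartheta))^3$. We take $\fc$ large in terms of $\vartheta$, so that $\Phi\le T^3$ and $\tau T\le\vartheta$. It suffices to prove by induction that $F_n\le\Phi s_n^2$. We have $F_0\le d\chi s_0^2\le\vartheta\Phi s_0^2$.

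Assume that $F_k\le\Phi s_k^2$ for all $k<n$. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:steps}
\sqrt{h_i}\,|x_{k,i}-x_{k-1,i}|\le Cbs_k\qquad\text{for }k\le n .
\end{equation}
In particular $\sqrt{F_n}\le\sqrt\Phi s_{n-1}+Cd\,b\,s_n\le2\sqrt\Phi s_n$. For all $k\le n$, \eqref{eq:basic} and $s_j^2\le\beta^{-(k-j)/2}s_k^2$ for $j\le k$ now yield
\[
|g_{k+1,i}|\le4\sqrt{h_i\Phi}\,s_k,\qquad V_{k+1,i}\le Ch_i\Phi Ts_{k+1}^2,\qquad D_{k+1}^{-1}\preceq C\sqrt{\omega\Phi T}\,H\preceq T^2H .
\]
So Lemma~\ref{lem:indef} applies for all $k\le n$. Since $V_{k+1,i}\ge g_{k+1,i}^2$, we also have
\begin{equation}\label{eq:J}
J_k\le s_{k+1}\sum\nolimits_i|g_{k+1,i}|\le4d\sqrt{\chi\Phi}\,s_k^2\le4\vartheta\Phi s_k^2 .
\end{equation}

Let $\mathcal W\subseteq\{1,\dots,n\}$ consist of at most $T$ consecutive indices and let $s=\max_{k\in\mathcal W}s_k$. Then $s_k\ge s/2$ on $\mathcal W$. Fix $i$, put $\bar g=4\sqrt{h_i\Phi}\,s$, and let $U_k=\sum_{j\in\mathcal W,\,j\le k}g_{j+1,i}^2$. For $k\in\mathcal W$ we have $V_{k+1,i}\ge U_k/2$ and $|g_{k+1,i}|\le\min\{\bar g,\sqrt{U_k}\}$. Therefore
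\[
\sum_{k\in\mathcal W}\frac{|g_{k+1,i}|^3}{V_{k+1,i}}\le2\int_0^{T\bar g^2}\min\{\bar g\,t^{-1},t^{-1/2}\}\,\mathrm dt=2\bar g(2+\log T).
\]
Together with \eqref{eq:steps} and \eqref{eq:J} this gives
\[
\sum\nolimits_{k\in\mathcal W}R_k/s_k^2\le C\vartheta\Phi+C\tau T\Phi+Cd\,b\sqrt\Phi\log T\le C\vartheta\Phi .
\]
As $s_k^2\ge(1-\frac\delta{200})s_{k-1}^2$ and $G_0\le4F_0$, Lemma~\ref{lem:indef} shows that
\[
\frac{(G_n)_+}{s_n^2}\le\frac{4F_0}{s_0^2}+2\sum_{k=1}^n\Bigl(1-\frac\delta{100}\Bigr)^{n-k}\frac{R_k}{s_k^2}\le C\vartheta\Phi .
\]
Finally, $2F_n\le G_n+2J_n\le C\vartheta\Phi s_n^2$. For small $\vartheta$ this closes the induction.
\end{proof}

\subsection{Local convergence for smooth objective functions}

\begin{cor}\label{cor:local}
Let $\cL\in C^2(\R^d,\R)$, $\nabla\cL(\psi)=0$, $r>0$, and let $r^{-1}\Hess\cL(\psi)$ satisfy \ref{a}. Let $\vartheta\in(0,1)$ and $\nu=\vartheta/(12d\log(4d/\vartheta))$. There is an absolute constant $c>0$ such that the following holds for all sufficiently small $R>0$.
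\begin{enumerate}[label=(\roman*)]
\item There is a tuning of Adam with $\eps=0$ such that $\sup_n\rho^{-n}\norm{\Theta_n-\psi}<\infty$ whenever $\norm{\Theta_0-\psi}_\infty\le R$, where
\[
\rho=1-c\,\bigl(d\,\chi^{1/3}\omega^{1/2}\log(3d\chi\omega)\bigr)^{-1}.
\]
\item There is a tuning of Adam with $\eps=0$ such that, if $\Theta_0$ is uniformly distributed on an axis-parallel cube of side length $R$ containing $\psi$, then with probability at least $1-\vartheta$ the same conclusion holds with
\[
\rho=1-c\,\nu^{1/2}(d\chi\omega)^{-1/4}.
\]
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Let $H=r^{-1}\Hess\cL(\psi)$, $Q(x)=\frac12\norm x_H^2$, and $\cL_R(x)=(rR^2)^{-1}(\cL(\psi+Rx)-\cL(\psi))$. For $\eps=0$, the map $x\mapsto\psi+Rx$ takes the iterates of Adam for $\cL_R$ with learning rates $\gamma_n$ to those for $\cL$ with learning rates $R\gamma_n$.

Let $\varphi$ be smooth, compactly supported, and equal to $1$ on a large ball around $0$. The function $\varphi(\cL_R-Q)$ has vanishing gradient and Hessian at $0$, and its Hessian tends to $0$ uniformly as $R\to0$. For any $\tau>0$ and small $R$, the function $Q+\varphi(\cL_R-Q)$ therefore satisfies \ref{a} and \ref{b}. For (i) we apply Theorem~\ref{thm:global} to it, with $s_n=\beta^{(n-1)/4}$. For (ii) we apply Lemma~\ref{lem:random} and Theorem~\ref{thm:upper}. These results bound the iterates independently of $R$ and $\varphi$. If the ball is large enough, the iterates stay in its interior and hence coincide with those for $\cL_R$.
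\end{proof}

For fixed $d$, $\omega$, $\vartheta$ and large $\chi$, both rates are strictly smaller than $\frac{\sqrt\chi-1}{\sqrt\chi+1}$.

\end{document}
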